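# Alternating Minimization in Arbitrary Order for Deconvolution and Poisson Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Ng and Bai proved that cyclic alternating minimization converges for a quadratic penalty model of total variation deblurring under Poisson noise, provided that the blur and difference matrices have no common null vector. Under the same hypothesis, we study every order in which each variable is updated infinitely often. Time is measured in sweeps, that is, in intervals during which every variable is updated at least once. If the steps act on the whole image, the objective converges linearly, with a factor independent of the order and of the sweep lengths. The iterates then converge if these lengths grow subexponentially, and an example shows that they can diverge under exponential growth. For blurs with positive row sums, a rule for doubling the penalties makes whole-image steps in any such order solve the unpenalized model, with objective error and constraint violation $O(1/m)$ after $m$ sweeps. If pixels may be updated separately, the objective always converges at an order-independent polynomial rate. The iterates then converge at an order-independent linear rate when the minimizer is unique, when the total variation is anisotropic, or when the $m$th sweep has $O(m)$ steps.

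**Keywords** Poisson noise · Total variation · Alternating minimization · Free-steering relaxation · Linear convergence

**Mathematics Subject Classification** 65K05 · 65F22 · 68U10 · 90C25

## 1 Introduction

Photon-counting devices in astronomy and emission tomography record an image $f\in\mathbb R^n$ through the model
$$g=\mathrm{Poisson}(Af+c\mathbf e).\tag{1.1}$$
Here $A\in\mathbb R^{n\times n}$ is a blur, $c\ge0$ is a background level and $\mathbf e$ is the vector of ones. Adding the total variation (TV) of Rudin, Osher and Fatemi [16] to the negative log-likelihood gives the restoration problem [11]
$$\min_{f\ge0}\ \alpha\big(\mathbf e^T(Af+c\mathbf e)-g^T\log(Af+c\mathbf e)\big)+\sum_{i=1}^n\|D_if\|,\tag{1.2}$$
where $\alpha>0$ and $D_if\in\mathbb R^2$ is the periodic forward difference at pixel $i$. We write $D$ for the matrix that stacks the $D_i$.

Following the splitting of Wang et al. [21], Zhang, Ng and Bai [23] replaced (1.2) by the minimization of
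$$\begin{aligned}\mathcal Q(f,u,z,w):={}&\alpha(\mathbf e^Tu-g^T\log u)+\delta_{\mathbb R^n_+}(z)+\sum_i\|w_i\|\\&+\beta_1\|u-Af-c\mathbf e\|^2+\beta_2\|w-Df\|^2+\beta_3\|z-f\|^2,\end{aligned}\tag{1.3}$$
with fixed $\beta_1,\beta_2,\beta_3>0$. Their algorithm minimizes over $f,u,z,w$ in turn. Their main result [23, Theorem 4.2] is that the iterates converge to a minimizer of $\mathcal Q$ if
$$\mathrm{Ker}(A)\cap\mathrm{Ker}(D)=\{0\}.\tag{1.4}$$

For this cyclic order, general theory gives more. Beck [1] proved an $O(1/k)$ rate for two-block alternating minimization. Linear convergence follows from the error bound methods of Luo and Tseng [12], Tseng [18], Zhou and So [24], and Drusvyatskiy and Lewis [4]; see also [2] for Poisson problems. We do not claim that consequence as new. Rates of this kind extend to orders that visit every block within a fixed period [7, 12, 20], but their constants deteriorate as the period grows.

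Less is known when the waiting times are unrestricted, as they may be under asynchronous or adaptive scheduling. Schechter [17] proved convergence of such free-steering relaxation under strict convexity. Tseng and Bertsekas [19] allowed slowly growing periods in dual coordinate ascent, and Kiwiel [10] obtained primal convergence under free steering. Mishchenko, Iutzeler and Malick [13] counted progress in epochs and obtained a delay-independent linear rate for a distributed method under strong convexity. For products of projections onto subspaces, order-independent estimates were proved by Kirchheim, Kopecká and Müller [9] and by Güntürk and Thao [5]. These estimates do not cover (1.3), which is nonquadratic and nonsmooth, and need not be strictly convex when $A$ is singular or some counts vanish.

In this paper we remove the restriction on the order and obtain rates that do not depend on it. We assume (1.4) and that each variable is updated infinitely often.

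1. **Pixelwise updates (Theorem 4.1).** The objective always converges at a polynomial rate in the number of sweeps. The iterates converge linearly if the minimizer is unique, if the TV is anisotropic, or if the $m$th sweep has $O(m)$ steps.
2. **Whole-image updates (Theorem 4.2).** The objective always converges linearly. The iterates do so if the sweep lengths grow subexponentially.
3. **The original model (Theorem 4.3).** If $A$ has positive row sums, whole-image updates with a computable rule for doubling the penalties solve (1.2) at the rate $O(1/m)$.
4. **Sharpness (Theorem 5.1).** With isotropic TV and several minimizers, the iterates can diverge for sweeps of at most exponential length.

To our knowledge, linear rates that are uniform over all orders have not been obtained before for problems of this type without strong convexity.

Section 2 fixes the notation and recalls two polyhedral facts. Section 3 describes the algorithm, and Sect. 4 analyzes it. The divergent example is in Sect. 5, and Sect. 6 concludes.

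## 2 Preliminaries

Throughout, (1.4) holds and $g\ge0$. When $g_i=0$, the term $u_i-g_i\log u_i$ means $u_i+\delta_{\mathbb R_+}(u_i)$, where $\delta$ denotes an indicator function. Norms are Euclidean or spectral. The TV in (1.3) is called *isotropic*. The *anisotropic* model has $\|w_i\|_1$ in place of $\|w_i\|$. Our statements cover both unless we say otherwise.

Put $x=(f,u,z,w)$ and
$$r(x):=\big(\sqrt{2\beta_1}(u-Af-c\mathbf e),\ \sqrt{2\beta_2}(w-Df),\ \sqrt{2\beta_3}(z-f)\big)=Ex+r(0).$$
We call $f,u,z,w$ the four *variables*, and $f_i,u_i,z_i,w_i$ the *blocks*. In the anisotropic model each component of $w_i$ is a separate block. Let $N$ be the number of blocks. Then
$$\mathcal Q(x)=\varphi(x)+\tfrac12\|r(x)\|^2,\qquad \varphi(x)=\sum_b\varphi_b(x_b),$$
where each $\varphi_b$ is closed, convex and bounded below.

An upper bound on $\mathcal Q$ bounds $u$, $w$ and $r$. It therefore bounds $Af$ and $Df$, and by (1.4) also $f$ and $z$. Thus the sublevel sets are compact. We denote the minimum by $\mathcal Q^*$ and the set of minimizers by $S$.

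For a set $J$ of blocks, let $V_J$ be the space of vectors supported on $J$, and define
$$s_J(x):=\min\{\|\xi_J\|:\xi\in\partial\mathcal Q(x)\},\qquad x\in\operatorname{dom}\mathcal Q.$$
We write $s(x)$ when $J$ contains all blocks. Convexity of $\varphi$ gives
$$\mathcal Q(x')\ge\mathcal Q(x)-s_J(x)\|x'-x\|+\tfrac12\|r(x')-r(x)\|^2\quad\text{if }x'-x\in V_J.\tag{2.1}$$

Let $\sigma$ be the largest number such that $\|Ed\|\ge\sigma\|d\|$ whenever $d$ has zero $f$-part or is supported on at most two variables. For such a vector, $Ed=0$ forces two of $Ad_f$, $Dd_f$, $d_f$ to vanish, so that $d=0$ by (1.4). Hence $\sigma>0$. We set
$$L:=\|E\|,\qquad K:=L/\sigma\ge1.$$

**Proposition 2.1** (Hoffman [6]) *If polyhedra $P_1,\dots,P_q$ have nonempty intersection $P$, there is a constant $C$ such that $\operatorname{dist}(x,P)\le C\sum_j\operatorname{dist}(x,P_j)$ for all $x$.*

A vector $a$ *conforms* to $d$ if $a_id_i>0$ whenever $a_i\ne0$. The next fact is a form of Rockafellar's conformal decomposition [14].

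**Proposition 2.2** *For every matrix $G$ there are a finite set $\mathcal A\subset\mathrm{Ker}(G)$ of unit vectors and a constant $C$ with the following property. Every $d$ can be written as $d'+d''$, where $d'$ conforms to $d$, $\|d'\|\le C\|Gd\|$, and $d''$ is a nonnegative combination of elements of $\mathcal A$ that conform to $d$.*

*Proof* The vectors $a$ for which $(a,Ga)$ conforms to $(d,Gd)$ form a polyhedral cone. Only finitely many such cones occur. Fix finitely many unit generators for each, and write $d=\sum\lambda_ja_j$ with $\lambda_j\ge0$. Then $\|Gd\|_1=\sum\lambda_j\|Ga_j\|_1$. It suffices to let $d'$ collect the terms with $Ga_j\neq0$. □

## 3 An Alternating Minimization Algorithm in Arbitrary Order

The four subproblems of [23] are as follows.

- **Step 1.** Minimize the three quadratic terms of (1.3) over $f$.
- **Step 2.** With $y=Af+c\mathbf e-\frac{\alpha}{2\beta_1}\mathbf e$, set $u_i=\frac12\big(y_i+\sqrt{y_i^2+2\alpha g_i/\beta_1}\big)$.
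- **Step 3.** Set $z_i=\max\{f_i,0\}$.
- **Step 4.** Set $w_i=\max\{\|D_if\|-\frac1{2\beta_2},0\}\,D_if/\|D_if\|$, with $w_i=0$ if $D_if=0$. In the anisotropic model, shrink each component separately.

We allow these steps to be taken in any order and on any set of pixels.

> **Algorithm 1**
>
> **Input:** $x^0\in\operatorname{dom}\mathcal Q$. For $k=0,1,\dots$:
>
> 1. Choose a nonempty set $I_k$ of blocks that contains either only $f$-blocks or no $f$-block.
> 2. Compute $x^{k+1}:=\arg\min\{\mathcal Q(x):x-x^k\in V_{I_k}\}$.

The sequence $(I_k)$ is the *order*. It may depend on the iterates, and we assume only that every block is chosen infinitely often. It is a *whole-image order* if every $I_k$ consists of all blocks of one variable.

Put $k_0=0$, and let $k_m$ be the least $k$ for which $I_{k_{m-1}},\dots,I_{k-1}$ cover all blocks. The iterates with $k_{m-1}\le k\le k_m$ form the $m$th *sweep*. Its length and final objective gap are
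$$\ell_m:=k_m-k_{m-1},\qquad\varepsilon_m:=\mathcal Q(x^{k_m})-\mathcal Q^*.$$

**Remark 3.1** The algorithm of [23] uses the cyclic whole-image order, so $\ell_m=4$. Its first cycle ends in $\operatorname{dom}\mathcal Q$ from any starting point. A general order may repeat one step as often as it likes, so a rate valid for all orders cannot be stated in terms of $k$.

**Remark 3.2** On a single pixel, Step 1 is a scalar quadratic problem. Pixelwise orders therefore need no Fourier diagonalization of $A$.

## 4 Convergence Analysis

Let $\Omega:=\{x:\mathcal Q(x)\le\mathcal Q(x^0)\}$ and $r^k:=r(x^k)$. We may assume $\varepsilon_0>0$. Constants denoted by $C$ may change from line to line. They may depend on the model and on $\Omega$, but **never on the order**.

Applying (2.1) at $x^{k+1}$ with $J=I_k$ gives
$$\mathcal Q(x^k)-\mathcal Q(x^{k+1})\ge\tfrac12\|r^{k+1}-r^k\|^2\ge\tfrac{\sigma^2}2\|x^{k+1}-x^k\|^2.\tag{4.1}$$

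A *stretch* is a finite sequence $x^k,\dots,x^l$ of consecutive iterates. Its *decrease* is $\Delta=\mathcal Q(x^k)-\mathcal Q(x^l)$, and its *oscillation* is $\omega=\max_{k\le i,j\le l}\|r^i-r^j\|$.

Let $J$ be the set of blocks updated in a stretch. If the last update of $b\in J$ produces $x^t$, then $-(E^Tr^t)_b\in\partial\varphi_b(x^l_b)$. Consequently
$$s_J(x^l)\le\sqrt N L\omega,\qquad\text{and}\qquad s_J(x^l)\le2L\omega\ \text{ for whole-image orders}.\tag{4.2}$$
Our task is to bound $\omega$ in terms of $\Delta$ without using the number of steps.

### 4.1 Growth of the Objective

Fix $x^*\in S$. Put $r^*=r(x^*)$ and $p=-E^Tr^*\in\partial\varphi(x^*)$, and define
$$\psi_b(x_b):=\varphi_b(x_b)-\varphi_b(x_b^*)-\langle p_b,x_b-x_b^*\rangle\ge0.$$
Expanding the square yields
$$\mathcal Q(x)-\mathcal Q^*=\sum_b\psi_b(x_b)+\tfrac12\|r(x)-r^*\|^2.\tag{4.3}$$
Let $Z_b$ be the zero set of $\psi_b$. The first lemma follows the standard argument of [4, 18, 24].

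**Lemma 4.1** *Each $Z_b$ is polyhedral, and $\operatorname{dist}(x_b,Z_b)^2\le C\psi_b(x_b)$ on $\Omega$. Moreover, there is $\mu>0$ such that*
$$\mu\operatorname{dist}(x,S)^2\le\mathcal Q(x)-\mathcal Q^*\le s(x)^2/\mu,\qquad x\in\Omega.\tag{4.4}$$

*Proof* There are four kinds of blocks.

- For an $f$-block, $\psi_b=0$.
- For $u_i$ with $g_i>0$, the function $\psi_b$ is strongly convex on bounded sets, and $Z_b$ is a point.
- For $z_i$, and for $u_i$ with $g_i=0$, we have $\psi_b(y)=ay+\delta_{\mathbb R_+}(y)$ with $a\ge0$. Thus $Z_b$ is $\{0\}$ or $\mathbb R_+$.
- For a $w$-block, $\psi_b(y)=\|y\|-\langle p_b,y\rangle$ with $\|p_b\|\le1$. If $\|p_b\|<1$, then $Z_b=\{0\}$ and $\psi_b(y)\ge(1-\|p_b\|)\|y\|$. Otherwise $Z_b=\mathbb R_+p_b$, and for $y\ne0$,
$$\psi_b(y)=\frac{\big\|y-\|y\|p_b\big\|^2}{2\|y\|}\ge\frac{\operatorname{dist}(y,Z_b)^2}{2\|y\|}.\tag{4.5}$$

Since $\Omega$ is bounded, the first assertion follows. By (4.3), $S=\{x:r(x)=r^*,\ x_b\in Z_b\text{ for all }b\}$. Proposition 2.1 now gives the left inequality in (4.4). The right one follows from it and from $\mathcal Q(x)-\mathcal Q^*\le s(x)\operatorname{dist}(x,S)$. □

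Lemma 4.1 concerns the full problem. During a long sweep, however, the algorithm works on subproblems in which some blocks are frozen at arbitrary values. The next estimate is uniform over all these subproblems.

**Lemma 4.2** *Let $x,x'\in\Omega$ and $R\ge0$ satisfy $x'-x\in V_J$ and $\mathcal Q(x')\le\mathcal Q(x)\le\mathcal Q^*+R^2$. Then*
$$\|r(x')-r(x)\|^2\le C\Big(R\,s_J(x)+\|x'-x\|\,\big(R+s_J(x)\big)^2\Big).$$

*Proof* Put $d=x'-x$. In every $w$-block with $\|p_b\|=1$, use orthonormal coordinates parallel and normal to $p_b$. For a scalar block the normal component is zero.

Define a linear map $G$ by letting $Gd$ list $Ed$, these normal components, and all $d_b$ for which $Z_b$ is a point. By (4.3) and Lemma 4.1, $\|Gd\|\le CR$. Write $d=d'+d''$ as in Proposition 2.2. Then $\|d'\|\le CR$ and $Ed'=Ed$, and every coordinate of $d'$ and $d''$ lies between zero and the corresponding coordinate of $d$.

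Choose $\xi\in\partial\mathcal Q(x)$ with $\|\xi_J\|=s_J(x)$. For $b\in J$ we have
$$\xi_b=q_b+\big(E^T(r(x)-r^*)\big)_b,\qquad q_b\in\partial\psi_b(x_b),\qquad\|q_b\|\le C(R+s_J(x)).$$
We claim that
$$\psi_b(x_b+d_b)\ge\psi_b(x_b)+\langle q_b,d_b'\rangle-\tfrac12\|d\|\,\|q_b\|^2.\tag{4.6}$$

If $Z_b$ is a point, then $d_b=d_b'$ and (4.6) follows from the subgradient inequality. If $\psi_b$ is $0$ or $\delta_{\mathbb R_+}$, then $\psi_b(x_b+d_b)=\psi_b(x_b+d_b')=0$, and the same inequality applies.

It remains to treat a $w$-block with $\|p_b\|=1$. Here $d_b''=\tau p_b$ with $|\tau|\le\|d\|$.

*Case 1: $x_b\ne0$.* The vector $p_b+q_b$ has norm one, so $\langle q_b,d_b''\rangle=-\tau\|q_b\|^2/2$. The subgradient inequality gives (4.6).

*Case 2: $x_b=0$ and $\tau\le0$.* Now $\|p_b+q_b\|\le1$, so $\langle q_b,p_b\rangle\le0$. Thus $\langle q_b,d_b''\rangle\ge0$, and (4.6) follows in the same way.

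*Case 3: $x_b=0$ and $\tau>0$.* The parallel component of $d_b'$ is nonnegative, and $d_b$ and $d_b'$ have the same normal component $d_\perp$. Since $\langle q_b,p_b\rangle\le0$, we get $\langle q_b,d_b'\rangle\le\|q_b\||d_\perp|$. By (4.5),
$$\psi_b(d_b)\ge\frac{d_\perp^2}{2\|d\|}\ge\|q_b\||d_\perp|-\tfrac12\|d\|\,\|q_b\|^2.$$

This proves (4.6). Summing over $J$ and using (4.3) and $Ed=Ed'$, we obtain
$$0\ge\mathcal Q(x')-\mathcal Q(x)\ge\langle\xi,d'\rangle+\tfrac12\|Ed\|^2-\tfrac12\|d\|\sum_{b\in J}\|q_b\|^2.$$
The lemma follows because $d'\in V_J$ and $\|d'\|\le CR$. □

### 4.2 Pixelwise Orders

We follow a sweep through the at most $N$ moments at which a block is updated for the first time. Put $\theta:=2^{-N}$.

**Lemma 4.3** *Every sweep satisfies $\varepsilon_m\le C(\varepsilon_{m-1}-\varep_m)^\theta$. Moreover, there are $\kappa>0$ and $\rho\in(0,1)$, independent of the order, such that $\varepsilon_m\le\rho\,\varepsilon_{m-1}$ whenever the $m$th sweep has diameter at most $\kappa$.*

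*Proof* Let $\Delta=\varepsilon_{m-1}-\varepsilon_m$. Let $k_{m-1}+1=t_1<\dots<t_q=k_m$ be the indices reached by steps that update some block for the first time in this sweep. Then $q\le N$. Let $J_j$ be the set of blocks updated in the sweep up to $t_j$, and let $\omega_j$ be the oscillation up to $t_j$. Note that $x^i-x^{t_j}\in V_{J_j}$ for $t_j\le i<t_{j+1}$.

Suppose that $R>0$ and $\delta\in[0,1]$ satisfy $\Delta\le\delta^2R^2$ and
$$\|r^i-r^{t_j}\|^2\le C\big(R\,s_{J_j}(x^{t_j})+\delta R^2\big),\qquad t_j\le i<t_{j+1}.\tag{4.7}$$
By (4.1) and (4.2),
$$\omega_1\le\sqrt2\,\delta R,\qquad\omega_{j+1}\le\omega_j+C\sqrt{R\omega_j+\delta R^2}+\sqrt2\,\delta R.$$
Induction over at most $N$ indices gives $\omega_j\le CR\,\delta^{2^{1-j}}$. From (4.2) and (4.4) we conclude that
$$\varepsilon_m\le CR^2\delta^{2\theta}.\tag{4.8}$$

First take $R=\max\{\operatorname{diam}\Omega,\sqrt{\varepsilon_0}\}$ and $\delta=\sqrt\Delta/R$. Then (2.1) implies (4.7), and (4.8) is the first assertion.

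For the second assertion we may assume $\varepsilon_{m-1}>0$. Take $R=\sqrt{\varepsilon_{m-1}}$, and suppose that the sweep has diameter at most $\delta$ and that $\Delta\le\delta^2\varepsilon_{m-1}$. By (4.3) its oscillation is at most $2\sqrt2R$, so $s_{J_j}(x^{t_j})\le CR$. Lemma 4.2 therefore gives (4.7), and (4.8) becomes $\varepsilon_m\le C\delta^{2\theta}\varepsilon_{m-1}$.

Choose $\kappa\in(0,\frac12]$ with $C\kappa^{2\theta}\le\frac12$. A sweep of diameter at most $\kappa$ then has either $\varepsilon_m\le\varepsilon_{m-1}/2$ or $\Delta>\kappa^2\varepsilon_{m-1}$. Hence $\rho=1-\kappa^2$ has the required property. □

In the anisotropic model we can bound the path length $\sum_i\|x^{i+1}-x^i\|$ of every stretch. Induction on the number of blocks in use is familiar from products of projections; see [5].

**Lemma 4.4** *In the anisotropic model, a stretch with decrease $\Delta$ has path length at most $C\sqrt\Delta$.*

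*Proof* We first show that
$$\mathcal Q(x)-\mathcal Q(x')\le Cs_J(x)^2\qquad\text{if }x,x'\in\Omega\text{ and }d:=x'-x\in V_J.\tag{4.9}$$
Let $Gd$ list $Ed$ and the components $d_{u_i}$ with $g_i>0$. Strong convexity in these quantities on bounded sets gives $\gamma_1>0$ such that
$$\mathcal Q(x')\ge\mathcal Q(x)+\mathcal Q'(x;d)+\gamma_1\|Gd\|^2,$$
where $\mathcal Q'(x;\cdot)$ is the directional derivative.

Decompose $d=d'+d''$ by Proposition 2.2. All blocks are scalar, so $\mathcal Q'(x;\cdot)$ is finite and additive on the vectors that conform to $d$. For $a\in\mathcal A$, only the piecewise linear terms of $\varphi$ contribute to $\mathcal Q'(x;a)$. This derivative therefore takes finitely many values as $x$ and $a$ vary. Choose $\gamma_2>0$ so that none of these values lies in $(-\gamma_2,0)$.

Suppose that $s_J(x)<\gamma_2$. Each $a$ occurring in $d''$ lies in $V_J$, so $\mathcal Q'(x;a)\ge-s_J(x)$, and hence $\mathcal Q'(x;a)\ge0$. It follows that
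$$\mathcal Q(x)-\mathcal Q(x')\le Cs_J(x)\|Gd\|-\gamma_1\|Gd\|^2,$$
which gives (4.9). If $s_J(x)\ge\gamma_2$, then (4.9) holds because its left side is at most $\varepsilon_0$.

We now use induction on the size of the set $J$ of blocks updated in the stretch. The case $J=\emptyset$ is trivial. Cut the stretch into *complete pieces*, each ending as soon as it has updated all of $J$, followed by at most one incomplete piece. Without its last step, each piece uses a proper subset of $J$. By induction and (4.1), the $l$th piece has path length at most $C\sqrt{\Delta_l}$, where $\Delta_l$ is its decrease.

Put $T_l=\sum_{j\ge l}\Delta_j$. At the end of a complete piece, (4.2) gives $s_J\le C\sqrt{\Delta_l}$, and then (4.9) gives $T_{l+1}\le C(T_l-T_{l+1})$. Thus $T_l$ decreases geometrically, with a ratio independent of the order. Therefore $\sum_l\sqrt{\Delta_l}\le\sum_l\sqrt{T_l}\le C\sqrt\Delta$. □

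These lemmas lead to our first theorem.

**Theorem 4.1** *Assume (1.4) and fix $x^0\in\operatorname{dom}\mathcal Q$. There are $C>0$ and $\rho\in(0,1)$ such that the following statements hold for every order in which each block is chosen infinitely often.*

*(a) We have $\varepsilon_m\le Cm^{-\theta}$ for $m\ge1$, and $\operatorname{dist}(x^k,S)\to0$.*

*(b) If the iterates converge, then $\varepsilon_m\le\rho\,\varepsilon_{m-1}$ for all large $m$.*

*(c) If the minimizer is unique or the TV is anisotropic, then the iterates converge to some $x^\infty\in S$, and*
$$\varepsilon_m+\sup_{k\ge k_m}\|x^k-x^\infty\|^2\le C\rho^m\qquad\text{for all }m\ge0.$$

*(d) If $\ell_m=O(m)$, then the iterates converge to some $x^\infty\in S$, and*
$$\limsup_{m\to\infty}\ \sup_{k\ge k_m}\|x^k-x^\infty\|^{2/m}\le\rho.\tag{4.10}$$

*Proof* Take $\kappa$ and $\rho$ from Lemma 4.3.

(a) Since $\varepsilon_m$ is nonincreasing, Lemma 4.3 gives $m\varepsilon_m^{1/\theta}\le\sum_{j=1}^m\varepsilon_j^{1/\theta}\le C\varepsilon_0$. Now use (4.4).

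(b) The diameters of the sweeps tend to zero, so Lemma 4.3 applies for all large $m$.

(c) The set $\{x^k:k\ge k_m\}$ has diameter at most $C\sqrt{\varepsilon_m}$. This follows from (4.4) when the minimizer is unique, and from Lemma 4.4 in the anisotropic model. By (a), the iterates converge to a point of $S$, and there is an order-independent $m_0$ after which all sweeps have diameter at most $\kappa$. Hence $\varepsilon_m\le\rho^{m-m_0}\varepsilon_0$.

(d) By (4.1) and the Cauchy–Schwarz inequality,
$$\sum_{k=k_{m-1}}^{k_m-1}\|x^{k+1}-x^k\|\le\sigma^{-1}\sqrt{2\ell_m(\varepsilon_{m-1}-\varepsilon_m)}.\tag{4.11}$$
A sweep of diameter greater than $\kappa$ thus has decrease at least $\sigma^2\kappa^2/(2\ell_m)$. The sum of $1/m$ over these sweeps is finite, so their indices have density zero. Lemma 4.3 yields $\limsup\varepsilon_m^{1/m}\le\rho$. Summing (4.11) proves convergence and (4.10). □

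**Remark 4.1** Part (d) contains [23, Theorem 4.2]. The proof uses only the types of the blocks, compactness of $\Omega$, and injectivity of $E$ on each admissible $V_{I_k}$. It therefore applies also to exact block coordinate descent for the Lasso and the group Lasso, when each block of columns has full column rank.

### 4.3 Whole-Image Orders

For whole-image orders we obtain an explicit inequality for every sweep, whatever its diameter.

**Lemma 4.5** *For every whole-image order and every $m\ge1$,*
$$s(x^{k_m})^2\le\Gamma(\varepsilon_{m-1}-\varepsilon_m),\qquad\Gamma:=6000L^2K^3.\tag{4.12}$$

*Proof* For a stretch with decrease $\Delta$, put $\eta=\sqrt{2\Delta}$. By (4.1), each of its steps changes $r$ by at most $\eta$ and $x$ by at most $\eta/\sigma$. Let $J$ be the set of blocks it updates.

*Case 1: the stretch uses at most two variables.* We show that
$$\omega\le4K\eta,\qquad\text{diameter}\le4K\eta/\sigma.\tag{4.13}$$
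Repeating a step immediately changes nothing, so this is clear for one variable.

For two variables, let $t$ be the first index at which both have been updated. At most two moves occur up to $t$, so $\|r^i-r^t\|\le2\eta$ for $i\le t$. One variable is optimal at $x^{t-1}$ and the other at $x^t$, so $s_J(x^t)\le L\eta$. For $i\ge t$, inequality (2.1) gives
$$\tfrac12\|r^i-r^t\|^2\le L\eta\,\|r^i-r^t\|/\sigma.$$
Thus $\|r^i-r^t\|\le2K\eta$ throughout the stretch. Together with the definition of $\sigma$, this proves (4.13).

*Case 2: the stretch uses three variables.* Cut it into complete pieces and at most one incomplete piece, as in Lemma 4.4. Let $\eta_l$ be the value of $\eta$ for piece $l$, so that $\sum_l\eta_l^2=\eta^2$. Case 1 applies to each piece without its last step. Hence piece $l$ has oscillation at most $5K\eta_l$ and diameter at most $5K\eta_l/\sigma$.

Choose a complete piece with the smallest value $\eta_*$ of $\eta_l$, and let $x^t$ be its endpoint. By (4.2), $s_J(x^t)\le10LK\eta_*$. For any $x^i$ in a complete piece, before or after $t$,
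$$s_J(x^t)\|x^i-x^t\|\le50K^3\sum_{l\text{ complete}}\eta_*\eta_l\le50K^3\eta^2.$$
Since $\mathcal Q(x^i)-\mathcal Q(x^t)\le\eta^2/2$, inequality (2.1) gives $\|r^i-r^t\|^2\le101K^3\eta^2$. Including the incomplete piece, we obtain
$$\omega\le2\sqrt{101}\,K^{3/2}\eta+5K\eta\le26K^{3/2}\eta.$$

A sweep consists of a stretch as in Case 2 and one more step. Its oscillation is therefore at most $27K^{3/2}\eta$. By (4.2), $s(x^{k_m})\le54LK^{3/2}\eta$, which implies (4.12). □

**Theorem 4.2** *Assume (1.4), fix $x^0\in\operatorname{dom}\mathcal Q$, and put $R_0:=\max_{x\in\Omega}\operatorname{dist}(x,S)$. For every whole-image order in which each step occurs infinitely often,*
$$\varepsilon_m\le\min\left\{\frac{\max\{\varepsilon_0,\,2\Gamma R_0^2\}}{m+1},\ \ \varepsilon_0\Big(1+\frac\mu\Gamma\Big)^{-m}\right\}.\tag{4.14}$$
*If also $\log\ell_m=o(m)$, then the iterates converge to some $x^\infty\in S$, and (4.10) holds with $\rho=(1+\mu/\Gamma)^{-1}$.*

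*Proof* By (4.4) and (4.12), $\mu\varepsilon_m\le\Gamma(\varepsilon_{m-1}-\varepsilon_m)$. This gives the geometric bound. The assertion about the iterates then follows by summing (4.11).

Next, $\varepsilon_m\le R_0s(x^{k_m})$. With $B=\max\{\varepsilon_0,2\Gamma R_0^2\}$, we therefore have $\varepsilon_{m-1}\ge\varepsilon_m+2\varepsilon_m^2/B$. If $m\ge1$ and $\varepsilon_m>B/(m+1)$, then
$$\varepsilon_{m-1}>\frac{B(m+3)}{(m+1)^2}\ge\frac Bm.$$
The first bound in (4.14) follows by induction. □

**Remark 4.2** Lemma 4.5 holds for arbitrary closed proper convex terms in $u$, $z$ and $w$. The constant $\Gamma$ does not depend on $g$, $c$, $\alpha$ or $x^0$. For a periodic blur with a fixed finite kernel of nonzero sum, it is also bounded independently of the image size, because the symbol of $A^TA+D^TD$ is continuous and positive on the torus. We make no such claim for $\mu$ or $R_0$.

### 4.4 The Unpenalized Model

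Multiplying all three penalties by $t$ gives the objective $\mathcal Q_t=\varphi+\frac t2\|r\|^2$. This leaves $K$ unchanged and replaces $\Gamma$ by $t\Gamma$. We can therefore combine an arbitrary whole-image order with continuation. Continuation appears in [21], and stagewise smoothing under error bounds is analyzed in [22].

> **Algorithm 2**
>
> Start with $t=1$ and run Algorithm 1 on $\mathcal Q_t$ with a whole-image order. At the end of each sweep, double $t$ if that sweep decreased $\mathcal Q_t$ by at most $t^{-2}$.

Problem (1.2) is equivalent to minimizing $\varphi(x)$ subject to $r(x)=0$. Let $F^*$ be its optimal value and $S_0$ its solution set in the variable $x$.

**Theorem 4.3** *Suppose that all row sums of $A$ are positive, and fix $x^0\in\operatorname{dom}\mathcal Q$. There is a constant $C$ such that, for every whole-image order in which each step occurs infinitely often, Algorithm 2 satisfies*
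$$|\varphi(x^{k_m})-F^*|+\|r(x^{k_m})\|+\operatorname{dist}(x^{k_m},S_0)^2\le C/m,\qquad m\ge1.$$

*Proof* The choice $f=\mathbf e$ gives a feasible point in the interior of $\operatorname{dom}\varphi$. Thus $S_0$ is nonempty and compact. A convex program with affine constraints, a finite value and such a feasible point has a Lagrange multiplier [15, Theorem 28.2]. So there is $\lambda$ with $\varphi+\langle\lambda,r\rangle\ge F^*$ everywhere.

The function
$$\Phi:=\varphi+\langle\lambda,r\rangle+\tfrac12\|r\|^2-F^*$$
is nonnegative and vanishes exactly on $S_0$. Up to a constant, it is $\mathcal Q$ with $r(0)$ shifted by $\lambda$. The proof of Lemma 4.1 gives $\operatorname{dist}(x,S_0)^2\le C\Phi(x)$ when $\Phi(x)\le1$. By convexity along the segment from $x$ to its projection onto $S_0$, we get
$$\operatorname{dist}(x,S_0)\le C\big(\sqrt{\Phi(x)}+\Phi(x)\big)\qquad\text{for all }x.\tag{4.15}$$

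Put $H_t:=\mathcal Q_t-F^*+\|\lambda\|^2/t$. Since $\langle\lambda,r\rangle\le\frac t4\|r\|^2+\|\lambda\|^2/t$, for $t\ge1$ we have
$$H_t\ge\max\{\tfrac12\Phi,\ \tfrac t4\|r\|^2\},\qquad H_{2t}\le H_t+\tfrac t2\|r\|^2\le3H_t.\tag{4.16}$$

When the doubling test is passed, Lemma 4.5 provides a subgradient of $\mathcal Q_t$ of norm at most $\sqrt{\Gamma/t}$. Because $\mathcal Q_t=F^*$ on $S_0$, convexity, (4.15) and (4.16) give, at that point,
$$H_t\le\|\lambda\|^2/t+Ct^{-1/2}\big(\sqrt{H_t}+H_t\big).$$
Hence $H_t\le C/t$ at every doubling with $t$ above an order-independent threshold. Only boundedly many doublings occur below this threshold. Since $H_t$ does not increase between doublings and at most triples at each of them, $H_t\le C/t$ throughout the run.

Every sweep that fails the test lowers $H_t\ge0$ by more than $t^{-2}$. So at most $1+Ct$ sweeps use a given value $t$. Summing over powers of two shows that the value of $t$ used in sweep $m$ satisfies $m\le Ct$.

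Finally, (4.15) and (4.16) give $\|r\|\le C/t$ and $\operatorname{dist}(x,S_0)^2\le C/t$, while $-\|\lambda\|\|r\|\le\varphi-F^*\le H_t$. □

## 5 A Divergent Example

In this section we show that subexponential growth cannot be replaced by exponential growth in Theorem 4.2. The example also shows that Theorem 4.1(c) fails for isotropic TV without uniqueness. Bolte and Pauwels [3] obtained nonconvergence of cyclic block minimization for a specially constructed convex function. Here the function is (1.3) itself, for which the cyclic order always converges.

Consider isotropic TV on a periodic image with two rows and four columns $j=0,1,2,3$. An image with equal rows is written as a vector in $\mathbb R^4$. Take
$$a=(1,-1,1,-1),\qquad A=\tfrac12\big(I+\tfrac18\mathbf e\mathbf e^T-\tfrac18aa^T\big),$$
$$g=(10,21,36,23),\qquad c=0,\qquad\alpha=44,\qquad\beta_1=\beta_2=\beta_3=\tfrac12.$$
The matrix $A\in\mathbb R^{8\times8}$ is a symmetric nonnegative convolution with $A\mathbf e=\mathbf e$ and $\mathrm{Ker}(A)=\mathbb Ra$. In particular, (1.4) holds.

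**Theorem 5.1** *For these data there are an initial point, a number $B>1$, and a whole-image order containing each step infinitely often, such that $\ell_m\le B^m$ for all $m$ and $(f^k)$ does not converge.*

*Proof* **The minimizers.** Let $P(Af)$ denote the output of Step 2, and put $T(f)=\sum_i\|D_if\|$ and $\bar f=(8,20,36,24)$. Near $\bar f$ we have $f>0$ and $\|D_if\|>1$. There, minimizing $\mathcal Q$ over $(u,z,w)$ gives a smooth function $F$ with
$$\nabla F(f)=A\big(Af-P(Af)\big)+\nabla T(f).$$
Direct calculation gives
$$A\bar f=(15,21,29,23),\qquad\bar u:=P(A\bar f)=(11,21,33,23),\qquad\nabla T(\bar f)=(-2,0,2,0).$$
Hence $\nabla F(\bar f+\tau a)=0$ for all small $|\tau|$.

Define $\tau(f)=a^T(f-\bar f)/8$, and let $y(f)\in\mathbb R^4$ be half the difference of the two rows. We shall make $\tau$ oscillate by controlling the direction of $y$.

**Two moves.** Call a point *settled* if $u,z,w$ are optimal for its image $f$. Let $N_0$ be an integer to be chosen. The following moves take a settled point to a settled point.

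- A *Z-move* repeats Steps 1, 2, 4 exactly $N_0$ times and then takes Step 3.
- A *U-move* repeats Steps 1, 3, 4 at least $N_0$ times and then takes Step 2. It is *short* if there are exactly $N_0$ repetitions.

Put $M=A^2+D^TD+I$. Starting from $f^{(0)}=f$, and as long as they remain near $\bar f$, the inner iterates satisfy, respectively,
$$f^{(i+1)}=f^{(i)}-M^{-1}\big(\nabla F(f^{(i)})+f^{(i)}-f\big),\tag{5.1}$$
$$f^{(i+1)}=f^{(i)}-M^{-1}\big(A(Af^{(i)}-P(Af))+\nabla T(f^{(i)})\big).\tag{5.2}$$

Assume for now that all iterates lie within $7\delta$ of $\bar f$, where $\delta>0$ is small. We verify this below. The constants implicit in $O(\cdot)$ are absolute.

The maps in (5.1) and (5.2) are smooth in $(f^{(i)},f)$ and commute with exchange of the rows. On images with opposite rows we have $A=\frac12I$, $M\succeq\frac{21}4I$, and
$$\nabla^2T(\bar f)=\operatorname{diag}(4/h_j),\qquad h=(12,16,12,16),$$
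$$P'(A\bar f)=\operatorname{diag}(\pi_j),\qquad\pi_j=\frac1{1+\alpha g_j/\bar u_j^2},\qquad\pi=\Big(\frac{11}{51},\frac{21}{65},\frac{11}{27},\frac{23}{67}\Big).$$

Write $y=y(f)$ and $y^{(i)}=y(f^{(i)})$. By the row symmetry, $y^{(i+1)}=0$ whenever $y^{(i)}=y=0$. Linearization therefore gives
$$y^{(i+1)}-\Lambda y=(I-M^{-1}W)(y^{(i)}-\Lambda y)+O\big(\delta(\|y^{(i)}\|+\|y\|)\big).$$
For a Z-move, $W=\operatorname{diag}(1+\frac{1-\pi_j}4+\frac4{h_j})$ and $\Lambda=W^{-1}$. For a U-move, $W=\operatorname{diag}(\frac14+\frac4{h_j})$ and $\Lambda=W^{-1}\operatorname{diag}(\pi_j/4)$. Explicitly,
$$\Lambda_Z=\operatorname{diag}\Big(\frac{17}{26},\frac{260}{369},\frac{27}{40},\frac{268}{379}\Big),\qquad\Lambda_U=\operatorname{diag}\Big(\frac{11}{119},\frac{21}{130},\frac{11}{63},\frac{23}{134}\Big).$$
In both cases $0\prec W\prec M$, so $I-M^{-1}W$ is a strict contraction in the $M$-norm. For small $\delta$ we can thus choose $N_0=N_0(\delta)$ such that
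$$y^{(i)}=\Lambda y+O(\delta\|y\|)\qquad\text{for all }i\ge N_0.\tag{5.3}$$

**Steering.** Suppose that
$$y_3>0,\qquad\tfrac14\le\nu:=y_2/y_3\le4,\qquad|y_0|\le y_2/10,\qquad|y_1|\le y_3/10.\tag{5.4}$$
In both $\Lambda_Z$ and $\Lambda_U$, entry $0$ is smaller than entry $2$, and entry $1$ is smaller than entry $3$. The ratio of entry $2$ to entry $3$ is $10233/10720$ for $\Lambda_Z$ and $1474/1449$ for $\Lambda_U$.

For small $\delta$, (5.3) shows that both moves preserve $y_3>0$ and the last two inequalities in (5.4). A Z-move multiplies $\nu$ by a factor in $[0.95,0.96]$, and a U-move multiplies it by a factor in $[1.01,1.02]$. Each move leaves $\|y\|$ at least $1/20$ of its previous value.

**Drift.** Since $Aa=0$ and $Ma=5a$, equation (5.2) gives
$$\tau(f^{(i+1)})-\tau(f^{(i)})=-a^T\nabla T(f^{(i)})/40.$$
In column $j$, the horizontal component of the unit image gradient of $f^{(i)}$ is
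$$\pm\Big(1-2\big(y_j^{(i)}\big)^2\big(h_j^{-2}+O(\delta)\big)\Big),$$
with signs $+,+,-,-$. The horizontal difference of $a$ is $-2(-1)^j$. When we sum over the pixels the constant terms cancel, and
$$\tau(f^{(i+1)})-\tau(f^{(i)})=\frac{(y_2^{(i)})^2-(y_0^{(i)})^2}{720}-\frac{(y_3^{(i)})^2-(y_1^{(i)})^2}{1280}+O(\delta\|y^{(i)}\|^2).\tag{5.5}$$
Fix $\delta$ small enough. By (5.3) and (5.4), there is $\gamma>0$ with the following property. In a U-move, for all $i\ge N_0$, the increment (5.5) is at least $\gamma\|y\|^2$ if the move starts with $\nu\ge2$. It is at most $-\gamma\|y\|^2$ if the move starts with $\nu\le\frac12$.

**The order.** Start from the settled point whose rows are $\bar f\pm\zeta(0,0,1,1)$, with $\zeta>0$ small. Then $\tau=0$ and $\nu=1$. Proceed in rounds.

- In an odd round, make short U-moves until $\nu\ge2$. Then make one U-move, stopped at the first $i\ge N_0$ with $\tau(f^{(i)})\ge\delta$.
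- In an even round, make Z-moves until $\nu\le\frac12$. Then make one U-move, stopped at the first $i\ge N_0$ with $\tau(f^{(i)})\le-\delta$.

Between moves, $\nu$ stays in $[0.475,2.09]$, so (5.4) persists. Each round has at most $150$ moves.

We now verify that the iterates stay near $\bar f$. The initial gap $\varepsilon_0$ tends to zero with $\zeta$. Apply (4.3) and Lemma 4.1 on the fixed set $\{\mathcal Q\le\mathcal Q^*+1\}$. They bound $u-\bar u$ and $r-r^*$ by $O(\sqrt{\varepsilon_0})$. The same bound then holds for $A(f-\bar f)$, and hence for the part of $f-\bar f$ orthogonal to $a$.

By (4.1), each inner iteration changes $\tau$ by $O(\sqrt{\varepsilon_0})$. Choose $\zeta$ so small that the orthogonal part has norm at most $\delta$, and that $150N_0$ inner iterations change $\tau$ by less than $\delta/2$. In each round, all but at most $150N_0$ inner iterations move $\tau$ toward its target. By induction over the steps, $|\tau|\le3\delta/2$ at the end of each round and $|\tau|\le2\delta$ always. Thus $\|f-\bar f\|\le2\sqrt8\,\delta+\delta<7\delta$, as assumed.

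At the start of any move in round $l$ we have $\|y\|\ge20^{-150l}\zeta$. By the drift bound, round $l$ ends, and its number of steps is at most exponential in $l$. Every round contains all four steps, so the $m$th sweep ends no later than round $m$. Hence $\ell_m\le k_m\le B^m$ for some $B$.

At the ends of the rounds, $\tau$ is alternately at least $\delta$ and at most $-\delta$. Therefore $(f^k)$ does not converge. □

**Remark 5.1** By Theorem 4.2 and (4.4), the distance to $S$ in this example decreases geometrically with the number of sweeps. The iterates approach a segment of minimizers while travelling back and forth along it.

## 6 Concluding Remarks

Under hypothesis (1.4), we have extended the convergence theorem of [23] from one cyclic order to arbitrary orders, with rates that do not depend on the order. For whole-image steps the objective always converges linearly in the number of sweeps. Subexponential sweep lengths guarantee convergence of the iterates, whereas exponential lengths do not. For pixelwise steps the iterates converge linearly, with no restriction on the sweep lengths, when the minimizer is unique or the TV is anisotropic.

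One case remains open. For pixelwise orders with isotropic TV, several minimizers and nonconvergent iterates, we have proved only the polynomial bound of Theorem 4.1(a). We do not know whether the objective must converge linearly there. The constants in Theorem 4.1 also depend on the image size, and we have not tried to optimize them.
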